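\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{From Spectral Gaps to Optimal Approximation Factors\\ on Discrete Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a distribution on the size $k$ subsets of a ground set. Anari and Vuong showed that if the $r$-step down-up walk on $\mu$ has spectral gap at least $k^{-c}$ under every external field, then local search approximates $\max\mu(\cdot)$ within a factor of $O(k^{r+c})^k$. We determine the best exponent that this hypothesis allows. Write the gap as $\alpha r/k$, where $k^{-O(1)}\le\alpha\le1$. For every fixed $\eps>0$ we give a randomized polynomial time $k^{(1-\alpha+\eps)k}$-approximation, and we prove unconditionally that polynomially many value queries cannot give a $k^{(1-\alpha-\eps)k}$-approximation. In particular, $k^{(1+\eps)k}$ is achievable however large the constants $r$ and $c$ are. For $\alpha$-fractionally log-concave distributions, the optimal factor is $k^{(1-\alpha)k}$ up to $2^{O(k)}$.

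We also show that a $k^{O(k)}$-approximation does not require general external fields. It is enough that the walk mixes on restrictions of $\mu$ to subsets of the ground set, although local maxima of $\mu$ can then be arbitrarily bad. All upper bounds come from one algorithm, which uses the walk to run a local search on the partition function of a small pool of elements.
\end{abstract}

\section{Introduction}

How much does an efficient sampler reveal about the most likely outcome of a distribution? For log-concave densities on $\R^n$, the same random walks solve both sampling and optimization \cite{LV06}, while without convexity either task can be easy when the other is hard \cite{Tal19}. On discrete domains, Anari and Vuong \cite{AV21} proved that rapid mixing of \emph{local} walks yields approximation algorithms whose factor does not depend on the size of the ground set. The aim of this paper is to find the best such factor.

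We consider a density $\mu:\binom{[n]}{k}\to\R_{\ge0}$, not necessarily normalized, and the MAP inference problem of finding a set whose weight is close to $\OPT:=\max_S\mu(S)$. An algorithm is given a value oracle for $\mu$, a set $S_0$ with $\mu(S_0)>0$, and a bound $B\ge\log(\OPT/\mu(S_0))$, which plays the role of the bit length. The walks in question are the following.

\begin{definition}[Down-up walk]
Let $1\le r\le k$. From a set $S$ in the support of a density $\nu$, the \emph{$r$-step down-up walk} deletes $r$ uniformly random elements, leaving a set $W$. It then moves to a size $k$ set $S'\supseteq W$ chosen with probability proportional to $\nu(S')$. We denote its spectral gap by $\gap_r(\nu)$, and put $\gap_r(\nu)=1$ if the support is a single set.
\end{definition}

An \emph{external field} $\lambda\in\R^n_{\ge0}$ turns $\mu$ into the density $(\lambda*\mu)(S)=\mu(S)\prod_{i\in S}\lambda_i$. Since one step touches an $r/k$ fraction of the current set, we measure spectral gaps in units of $r/k$.

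\begin{definition}[Mixing under fields]\label{def:mixing}
For $\alpha\in(0,1]$, a density $\mu$ is \emph{$(r,\alpha)$-mixing under fields} if
\[ \gap_r(\lambda*\mu)\ge \alpha\cdot\frac rk \qquad\text{for all }\lambda\in\R^n_{\ge0}\text{ with }\lambda*\mu\ne0. \]
\end{definition}

For example, densities with a log-concave generating polynomial are $(1,1)$-mixing under fields \cite{ALOV19}. The main theorem of \cite{AV21} assumes exactly that $\mu$ is $(r,\alpha)$-mixing under fields with $r=O(1)$ and $\alpha\ge k^{-O(1)}$. It concludes that any set that cannot be improved much by swapping at most $r$ elements is a $k^{O(k)}$-approximation. For a gap of $k^{-c}$, the factor obtained there is $O(k^{r+c})^k$, and we know of no later improvement under this hypothesis. Two questions remain. Must the exponent grow with $r$ and $c$? And could another algorithm achieve $2^{O(k)}$, as is possible for symmetric determinantal point processes \cite{Nik15}? Our main result answers both in the negative, by identifying the optimal exponent.

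\begin{theorem}\label{thm:main}
Fix $r\ge1$ and $\eps>0$, and let $\alpha=\alpha(k)$ satisfy $k^{-O(1)}\le\alpha\le1$. For the class of densities that are $(r,\alpha)$-mixing under fields:
\begin{enumerate}
\item[(a)] there is a randomized $k^{(1-\alpha+\eps)k}$-approximation algorithm with running time $\poly(n,B)$;
\item[(b)] there is no randomized $k^{(1-\alpha-\eps)k}$-approximation algorithm that makes $\poly(n,B)$ queries.
\end{enumerate}
\end{theorem}

\begin{remark}
The limitations pointed out in \cite{AV21} are a $2^{\Omega(k)}$ hardness factor and the tightness of $k^{O(k)}$ for local search. Part (b) applies to all algorithms in the oracle model and uses no complexity assumption. Explicitly given determinants can be easier: for them, recent work obtains simply exponential factors even under matroid constraints \cite{BX26,Det26}. Note also that part (a) uses a different algorithm from \cite{AV21}, and makes no claim about local maxima of $\mu$.
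\end{remark}

\subsection{Large Gaps and Fractionally Log-Concave Distributions}

When $\alpha$ is bounded away from zero, the loss $k^{\eps k}$ can be replaced by $2^{O(k)}$. The same proof covers the $\alpha$-fractionally log-concave densities of Alimohammadi, Anari, Shiragur and Vuong \cite{AASV21}, defined in Section~\ref{sec:flc}. By a recent theorem of Anari \cite{Ana26}, these include all $\alpha$-sector-stable densities.

\begin{theorem}\label{thm:large}
Fix $r\ge1$ and $\alpha_0>0$. For $\alpha\in[\alpha_0,1]$, there is a randomized $2^{O(k)}k^{(1-\alpha)k}$-approximation algorithm with running time $\poly(n,B)$ for densities that are $(r,\alpha)$-mixing under fields. For every fixed $\alpha\in(0,1]$, the same holds for $\alpha$-fractionally log-concave densities.
\end{theorem}

For general $\alpha$-fractionally log-concave densities, the exponent obtained in \cite{AV21} is $\lceil1/\alpha\rceil+1/\alpha$. Theorem~\ref{thm:lower} below shows that $1-\alpha$ is optimal for this class too.

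\subsection{Trading Running Time for Approximation}

For smaller gaps, Theorem~\ref{thm:main}(a) comes from the following trade-off.

\begin{theorem}\label{thm:tradeoff}
Fix $r\ge1$. For all $\alpha\in(0,1]$ and integers $1\le\ell\le k-r+1$, there is a randomized algorithm for densities that are $(r,\alpha)$-mixing under fields, with approximation factor
\[ O\Bigl(\frac k\ell\cdot\alpha^{-1/\ell}\Bigr)^k \]
and running time $n^{\ell+r-1}\poly(k,1/\alpha,B,\log n)$. The constant and the polynomial depend only on $r$.
\end{theorem}

This is informative even when the gap is only $n^{-O(1)}$, where it gives the factor $O(kn^\eps)^k$ in polynomial time. Our lower bounds have a similar form.

\begin{theorem}\label{thm:lower}
Let $r,\ell\ge1$ and $k\ge\max\{2r,3\ell\}$ be integers, let $n$ be a multiple of $k$, and let $\alpha\in(0,1]$. Consider a randomized $\Gamma$-approximation algorithm that makes at most $\frac12(n/k^2)^{\ell+1}-1$ queries on inputs with $B=k\log(k/\alpha)$.
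\begin{enumerate}
\item[(a)] If it works for all densities that are $(r,\alpha)$-mixing under fields, then $\Gamma\ge(\frac{k}{e\ell})^{(1-\alpha)k-r}$.
\item[(b)] If in addition $\alpha\le\frac1{2\log k}$, then $\Gamma\ge(\frac{k}{e^2\ell})^{k}\,(2\alpha\log k)^{-(k-\ell)/\ell}$.
\item[(c)] If it works for all $\alpha$-fractionally log-concave densities, then $\Gamma\ge(\frac{k}{e\ell})^{(1-\alpha)k}$.
\end{enumerate}
\end{theorem}

For the one-step walk, the two theorems match at every polynomial degree. Suppose that the gap is $k^{-c}$ with $c>1$, and fix $\ell$. Then $n^\ell\poly(k,B,\log n)$ queries give the factor $k^{(1+(c-1)/\ell+o(1))k}$, and lowering the constant $1+(c-1)/\ell$ takes $\Omega((n/k^2)^{\ell+1})$ queries. In particular, the degree of the running time in Theorem~\ref{thm:main}(a) has to depend on $\eps$.

\subsection{Optimization without External Fields}

Our last result weakens the hypothesis. For $U\subseteq[n]$, the \emph{restriction} $\mu|_U$ agrees with $\mu$ on subsets of $U$ and vanishes elsewhere. We say that $\mu$ is \emph{$(r,\alpha)$-mixing under restrictions} if $\gap_r(\mu|_U)\ge\alpha r/k$ whenever $\mu|_U\ne0$. This is Definition~\ref{def:mixing} with $\lambda$ limited to $\{0,1\}^n$, so elements may be deleted but not reweighted.

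\begin{theorem}\label{thm:restrict}
Fix $r\ge1$. For densities that are $(r,\alpha)$-mixing under restrictions, there is a randomized $O(k^r/\alpha)^k$-approximation algorithm with running time $n^r\poly(k,1/\alpha,B,\log n)$.
\end{theorem}

For a gap of $k^{-c}$ with $c\ge1$ this is $O(k^{r+c-1})^k$, which is already below the factor that \cite{AV21} obtains from all fields. We do not know whether the exponent $1-\alpha$ can be reached under restrictions alone. Ordinary local search has no guarantee at all in this setting.

\begin{example}
Let $2\le h\le k$ and $M\ge1$. Take a ground set of $h$ pairs and $k-h$ further elements. Let $\mu$ be supported on the sets consisting of all further elements and one element from each pair, and identify these sets with $\{0,1\}^h$. Give weight $M$ to the all-ones vertex and weight $1$ to every other vertex. The all-zeros vertex cannot be improved by swapping fewer than $h$ elements, and it is $M$ times worse than the optimum.

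Yet $\mu$ is $(1,\frac{1}{h2^{h+1}})$-mixing under restrictions for every $M$. Indeed, a nonzero restriction is supported on a subcube. For a function $\phi$ on it, let $\Delta$ be the sum of $(\phi(x)-\phi(x'))^2$ over its edges $\{x,x'\}$, and let $z$ be a heaviest vertex. In the variational formula \eqref{eq:variational} below, the numerator is at least $\Delta/2$, as all weights are at least $1$. The denominator is at most $k\sum_x(\phi(x)-\phi(z))^2\le kh2^h\Delta$, by Cauchy--Schwarz along shortest paths.
\end{example}

\subsection{Techniques}

Our algorithm maintains a \emph{pool} $U\subseteq[n]$ and tries to increase its partition function $Z(U)=\sum_{S\subseteq U}\mu(S)$. Except in Theorem~\ref{thm:restrict}, the pool has $O(k)$ elements, so a typical sample from it has weight at least $2^{-O(k)}Z(U)$. This is a non-oblivious local search in the sense of \cite{KMSV98}. When $\mu(S)$ is the squared determinant of $k$ vectors in $\R^k$, the function $Z$ is the objective of D-optimal design. Local search for that objective goes back to Fedorov \cite{Fed72}, and its analysis for designs with more than $k$ points is due to \cite{MSTX19,LZ21}. Rounding by sampling follows Nikolov \cite{Nik15}. In our setting there is no formula for $Z$, and we estimate ratios of its values by sampling, as in \cite{JVV86}.

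For the analysis, we add an optimal set to the final pool and group all sets into levels by the number of new elements that they use. We borrow from \cite{AV21} the idea of balancing two weights with an external field and then ruling out a bottleneck. There, the bottleneck surrounds a single set. We place it between levels $\ell-1$ and $\ell$, so that the inverse gap is paid once per $\ell$ elements. The pool has a second benefit: $Z$ already sums over the elements that leave, so we pay only for the choice of those that enter. Together these give Theorem~\ref{thm:tradeoff}.

For Theorem~\ref{thm:large}, we use the level itself as a test function in the Poincar\'e inequality. Linear test functions were used by Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV24} to derive spectral independence from a spectral gap. We keep track of a second-order term, which gives the sharp exponent for multi-step walks.

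The lower bounds hide a planted set from the oracle, as is common for submodular problems \cite[e.g.,][]{SF11}. The difficulty is to make the planted set as heavy as possible while keeping the prescribed gap under \emph{every} field. We do so with a mean-field ferromagnet, analyzed through a monotone coupling and an increasing potential in the spirit of Wilson \cite{Wil04}. The point of the construction is that a single potential contracts for all fields.

\section{Preliminaries}

Logarithms are natural. Probabilities, expectations and variances under a nonzero density refer to its normalization. For $U\subseteq[n]$ we write $Z(U)=\sum_{S\in\binom Uk}\mu(S)$, and we call $U$ a \emph{pool} if $Z(U)>0$.

\subsection{MAP Inference}

A randomized \emph{$\Gamma$-approximation algorithm} outputs, with probability at least $2/3$, a set $X$ with $\Gamma\mu(X)\ge\OPT$. Oracle calls and arithmetic operations have unit cost, and the algorithm knows $r$ and $\alpha$. If the values of $\mu$ are $b$-bit rationals, one can take $B=O(b)$. In Theorem~\ref{thm:main}(a), $B$ need not be known in advance: the local search of \cite{AV21} takes $O(1+\log(\OPT/\mu(S_0)))$ steps and ends at a starting set for which $B=O(k\log k)$ is valid.

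\subsection{The Down-Up Walk}

Let $S\sim\nu$, and let $S\to W\to S'$ be one transition of the $r$-step walk. Given $W$, the sets $S$ and $S'$ are independent and identically distributed. So the walk is reversible, its eigenvalues are nonnegative, and its Dirichlet form is
\[ \cE(\phi)=\tfrac12\E\bigl[(\phi(S)-\phi(S'))^2\bigr]=\E\bigl[\Var(\phi(S)\mid W)\bigr]. \]
The spectral gap is the best constant in the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\gap_r(\nu)\Var_\nu(\phi)\le\cE(\phi).
\end{equation}
For $r=1$, with $\phi$ ranging over nonconstant functions on the support, this reads
\begin{equation}\label{eq:variational}
\gap_1(\nu)=\min_\phi\frac{\sum_{|W|=k-1}\min_{a\in\R}\sum_{S\supset W}\nu(S)(\phi(S)-a)^2}{k\,\min_{a\in\R}\sum_S\nu(S)(\phi(S)-a)^2}.
\end{equation}
After $t$ steps from a set $X$, the total variation distance between the law of the walk and $\nu$ is at most
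\begin{equation}\label{eq:tv}
e^{-t\gap_r(\nu)}\big/\sqrt{\Prob_\nu[X]}.
\end{equation}
See \cite[Chapters 12 and 13]{LP17} for \eqref{eq:poincare} and \eqref{eq:tv}.

\subsection{Fractional Log-Concavity}\label{sec:flc}

Let $g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$. The density $\mu$ is \emph{$\alpha$-fractionally log-concave} if $\log g_\mu(z_1^\alpha,\dots,z_n^\alpha)$ is concave on $\R^n_{>0}$. This property is preserved by external fields.

\begin{theorem}[\cite{AASV21,AJKPV21}]\label{thm:flcgap}
Fix $\alpha\in(0,1]$ and let $r=\lceil1/\alpha\rceil\le k$. If $\mu$ is $\alpha$-fractionally log-concave, then $\gap_r(\lambda*\mu)=\Omega(k^{-1/\alpha})$ for all $\lambda\in\R^n_{\ge0}$ with $\lambda*\mu\ne0$.
\end{theorem}

We also need a known implication in the other direction, and recall its short proof.

\begin{lemma}[\cite{AJKPV24}]\label{lem:universality}
If $\mu$ is $(1,\alpha)$-mixing under fields, then it is $\alpha$-fractionally log-concave.
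\end{lemma}
\begin{proof}
Fix $z\in\R^n_{>0}$ and $v\in\R^n$, apply the field $(z_i^\alpha)_i$, and let $\phi(S)=\sum_{i\in S}v_i$. The second derivative of $s\mapsto\log g_\mu\bigl((z_i^\alpha(1+sv_i)^\alpha)_i\bigr)$ at $s=0$ equals $\alpha^2\Var(\phi)-\alpha\sum_i\Prob[i\in S]v_i^2$. This is nonpositive, since \eqref{eq:poincare} gives
\[ \frac\alpha k\Var(\phi)\le\cE(\phi)\le\E\Bigl[\Bigl(\sum_{i\in S\setminus W}v_i\Bigr)^2\Bigr]=\frac1k\sum_i\Prob[i\in S]v_i^2. \qedhere \]
\end{proof}

\section{MAP Inference via Pool Search}

In this section we show how to find a small pool whose partition function cannot be increased much by adding a few elements. Only mixing under restrictions is needed.

\begin{definition}
A pool $U$ is \emph{$(R,\tau)$-saturated} if $Z(U\cup A)\le\tau Z(U)$ for all $A\subseteq[n]$ with $|A|\le R$.
\end{definition}

Along with $U$, the algorithm keeps a size $k$ set $X\subseteq U$ from which to start the walk. A \emph{batch from $V$}, where $V\supseteq U$, consists of the endpoints of $N$ independent runs of the $r$-step walk on $\mu|_V$, each started at $X$. We choose $N$ and the length of the runs in the proof below.

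\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{POOL-SEARCH}$(R,\eta)$, for an integer $1\le R\le k$ and $\eta\in(0,1]$.
\begin{enumerate}
\item Set $U\gets S_0$, $X\gets S_0$ and $m\gets\lceil16k/\eta\rceil$.
\item For each $A\subseteq[n]\setminus U$ with $|A|\le R$, draw a batch from $U\cup A$, and let $\hat p_A$ be the fraction of its samples that lie inside $U$.
\item If $\hat p_A>e^{-3\eta R/4}$ for all $A$, draw a batch from $U$, let $X$ be its heaviest sample, and return $(U,X)$. Otherwise set $U\gets U\cup A$ for some $A$ with $\hat p_A\le e^{-3\eta R/4}$.
\item While $|U|>m$: draw a batch from $U$, find an element $i\in U$ that occurs in the fewest samples, let $X$ be the heaviest sample avoiding $i$, and set $U\gets U\setminus\{i\}$.
\item Go to step 2.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}\label{prop:search}
Let $\mu$ be $(r,\alpha)$-mixing under restrictions. With probability at least $2/3$, POOL-SEARCH$(R,\eta)$ returns an $(R,e^{\eta R})$-saturated pool $U$ and a set $X$ with
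\[ Z(U)\le(100/\eta)^k\mu(X). \]
Its running time is $n^R\poly(k,1/\alpha,1/\eta,B,\log n)$, where the polynomial depends only on $r$.
\end{proposition}

\begin{proof}
Let $\delta=\eta e^{-R}/16$. In a batch from $V$, call a set $S$ \emph{light} if $\mu(S)<Z(V)/\bigl(2\binom{|V|}k\bigr)$. Light sets have total probability at most $1/2$ under $\mu|_V$. Call the batch \emph{accurate} if each of the events ``$S\subseteq U$'', ``$S$ is light'' and ``$i\in S$'' (for $i\in V$) has empirical frequency within $\delta$ of its probability under $\mu|_V$. The following four facts hold for as long as all batches are accurate.

\emph{Additions.} The number $\hat p_A$ is within $\delta$ of $Z(U)/Z(U\cup A)$. Consecutive terms of $e^{-\eta R}<e^{-3\eta R/4}<e^{-\eta R/2}$ differ by at least $e^{-R}\eta/4\ge\delta$. Hence an addition in step 3 multiplies $Z(U)$ by at least $e^{\eta R/2}$, and a returned pool is $(R,e^{\eta R})$-saturated.

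\emph{Deletions.} The element $i$ in step 4 has frequency at most $k/|U|\le\eta/16$, and so probability at most $\eta/8$. Deleting it multiplies $Z(U)$ by at least $1-\eta/8\ge e^{-\eta/4}$. A round (steps 2--4) has at most $R$ deletions. Thus $Z(U)\ge\mu(S_0)$ at all times, and each completed round multiplies $Z(U)$ by at least $e^{\eta R/4}$. Since $Z(U)\le n^ke^B\mu(S_0)$, the total number of batches is at most
\[ H:=\Bigl(1+\frac{4(B+k\log n)}\eta\Bigr)\Bigl(R+1+\sum_{j\le R}\binom nj\Bigr). \]

\emph{Starting points.} In step 4, at most $9/16$ of the samples are light and at most $1/16$ contain $i$. So the new $X$ is not light, and $\mu(X)\ge\mu(S_0)/(2n^k)$. Consequently $X$ has probability at least $e^{-B}/(2n^{2k})$ under every restriction from which we draw a batch.

\emph{Output.} The returned $X$ is not light and $|U|\le m\le17k/\eta$. Therefore
\[ Z(U)\le2\binom mk\mu(X)\le2(17e/\eta)^k\mu(X)\le(100/\eta)^k\mu(X). \]

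It remains to make the batches accurate. Condition on any history in which all earlier batches were accurate. By \eqref{eq:tv} and the bound on starting points, runs of length $O\bigl(\frac k\alpha(B+k\log n+\log\frac1\delta)\bigr)$ end within total variation distance $\delta/2$ of $\mu|_V$. By Hoeffding's inequality and a union bound over at most $n+2$ events, $N=O(\delta^{-2}\log(nH))$ samples make the next batch accurate with probability at least $1-1/(3H)$. We abort if more than $H$ batches are requested. Then all batches are accurate with probability at least $2/3$.

One step of the walk evaluates $\mu$ on at most $(m+R)^r$ sets. Finally, $\delta^{-2}=256e^{2R}/\eta^2$ and $e^{2R}\sum_{j\le R}\binom nj\le(e^3/R)^Rn^R=O(n^R)$, which gives the running time.
\end{proof}

\section{From Sampling to Optimization via Saturated Pools}

In this section we prove Theorems~\ref{thm:tradeoff} and~\ref{thm:restrict}. By Proposition~\ref{prop:search}, it suffices to compare $\OPT$ with $Z(U)$ for a saturated pool $U$.

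\begin{definition}[Level polynomial]\label{def:levels}
Fix a pool $U$ and a set $T$ with $\mu(T)=\OPT$. Let $D=T\setminus U$ and $d=|D|\le k$. The \emph{level} of a set $S$ is $J(S)=|S\cap D|$. Put
\[ a_j=\frac1{Z(U)}\sum_{S\subseteq U\cup D,\ J(S)=j}\mu(S),\qquad p(t)=\sum_{j\ge0}a_jt^j. \]
For $t>0$, let $\nu_t=\lambda*\mu$, where $\lambda$ equals $1$ on $U$, $t$ on $D$, and $0$ elsewhere.
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:levels}
a_0=1,\qquad\OPT\le a_dZ(U),\qquad\Prob_{\nu_t}[J=j]=a_jt^j/p(t).
\end{equation}
Saturation bounds the low levels from above. Mixing bounds them from below whenever the top level is heavy.

\begin{lemma}\label{lem:low}
If $U$ is $(R,\tau)$-saturated, then $a_j\le(\tau-1)\binom kj$ for $1\le j\le R$.
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $1\le\ell\le d$ and $t>0$. If $a_dt^d\ge1$ and $\gap_r(\nu_t)\ge\alpha r/k$, then
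\[ \sum_{j=\ell}^{\ell+r-1}j\,a_jt^j\ge\frac\alpha2. \]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
For each $A\in\binom Dj$, the sets $S\subseteq U\cup D$ with $S\cap D=A$ have total weight at most $Z(U\cup A)-Z(U)\le(\tau-1)Z(U)$. There are at most $\binom kj$ choices of $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $x=\sum_{j<\ell}a_jt^j$ and $y=\sum_{j\ge\ell}a_jt^j$. Both are at least $1$, so $xy/(x+y)\ge1/2$. Apply \eqref{eq:poincare} to the indicator of $\{J\ge\ell\}$. For a stationary transition $S\to S'$ of the walk on $\nu_t$, we get
\[ \Prob[J(S)\ge\ell>J(S')]\ge\frac{\alpha r}k\cdot\frac{xy}{(x+y)^2}\ge\frac{\alpha r}{2k\,p(t)}. \]
Such a transition starts at a level $j\in\{\ell,\dots,\ell+r-1\}$ and deletes an element of $D$. From level $j$, the probability of deleting an element of $D$ is at most $jr/k$. So the left side is at most $\sum_{j=\ell}^{\ell+r-1}\frac{a_jt^j}{p(t)}\cdot\frac{jr}k$, and the lemma follows.
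\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Run POOL-SEARCH with $R=\ell+r-1$ and $\eta=1$, and suppose that it succeeds. Let
\[ \Lambda=4re^{r+1}\cdot\frac k\ell\cdot\alpha^{-1/\ell}\ge e. \]
We show that $\OPT\le\Lambda^kZ(U)$, which gives $\OPT\le(100\Lambda)^k\mu(X)$.

If $d<\ell$, then $\OPT\le Z(U\cup D)\le e^RZ(U)\le\Lambda^kZ(U)$ by saturation. Otherwise let $t=a_d^{-1/d}$. By Lemma~\ref{lem:cut}, some $j$ with $\ell\le j\le R$ satisfies $ja_jt^j\ge\alpha/(2r)$. By Lemma~\ref{lem:low}, $a_j\le e^R(ek/j)^j$. Hence
\[ a_d^{1/d}=\frac1t\le\Bigl(\frac{2rje^R}\alpha\Bigr)^{1/j}\cdot\frac{ek}j\le\Lambda, \]
where we used $(2rj)^{1/j}\le4r$, $R/j\le r$ and $j\ge\ell$. Thus $a_d\le\Lambda^k$, and \eqref{eq:levels} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restrict}]
Run POOL-SEARCH with $R=r$ and $\eta=\alpha/(12rk^r)$, and suppose that it succeeds. The pool is $(r,\tau)$-saturated with $\tau-1=e^{\eta r}-1\le\alpha/(6k^r)$. We claim that $\OPT\le Z(U)$.

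If not, then $d\ge1$ and $a_d>1$ by \eqref{eq:levels}. The density $\nu_1$ is the restriction $\mu|_{U\cup D}$, so Lemma~\ref{lem:cut} applies with $t=1$ and $\ell=1$. Together with Lemma~\ref{lem:low}, it gives
\[ \frac\alpha2\le\sum_{j=1}^rja_j\le\frac\alpha{6k^r}\sum_{j=1}^r\frac{k^j}{(j-1)!}\le\frac{e\alpha}6<\frac\alpha2, \]
a contradiction. Therefore $\OPT\le Z(U)\le(1200rk^r/\alpha)^k\mu(X)$.
\end{proof}

\section{Improved Approximation for Large Spectral Gaps}

The factor in Theorem~\ref{thm:tradeoff} stays at about $k^k$ for fixed $\ell$, however large the gap is. To go below it, we bound the rate at which the level polynomial can grow. We keep the notation of Definition~\ref{def:levels}. We assume $d\ge1$, since otherwise $\OPT\le Z(U)$.

\begin{definition}[Growth]
For $K\ge1$ and $\beta\in(0,1]$, we say that $p$ has \emph{$(K,\beta)$-growth} if
\[ \log p(ut)\le Ku^{1/\beta}\log p(t)\qquad\text{for all }t>0\text{ and }u\ge1. \]
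\end{definition}

\begin{lemma}\label{lem:growth}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mu$ is $(r,\alpha)$-mixing under fields and $\beta:=\alpha-\frac{r-1}k>0$, then $p$ has $(r,\beta)$-growth.
\item[(b)] If $\mu$ is $\alpha$-fractionally log-concave, then $p$ has $(1,\alpha)$-growth.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F(s)=\log p(e^s)$. Under $\nu_{e^s}$, the level $J$ has mean $F'(s)\in(0,k]$ and variance $F''(s)$. Let $Y=|(S\setminus W)\cap D|$ be the number of elements of $D$ deleted in one transition. Since $J(S)-Y$ is determined by $W$, we have $\cE(J)\le\E[Y^2]$. Given $S$, the variable $Y$ is hypergeometric, with
\[ \E[Y\mid S]=\frac{rJ}k,\qquad\E[Y(Y-1)\mid S]\le\frac{r(r-1)J^2}{k^2}. \]
Substituting into \eqref{eq:poincare} and dividing by $r/k$ yields $\alpha F''\le F'+\frac{r-1}k\bigl(F''+(F')^2\bigr)$, that is,
\[ \beta F''\le F'\Bigl(1+\frac{r-1}kF'\Bigr). \]
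Let $G=F'/(1+\frac{r-1}kF')$. Then $F'/r\le G\le F'$, and
\[ (\log G)'=\frac{F''}{F'(1+\frac{r-1}kF')}\le\frac1\beta. \]
So for all $s$ and all $u\ge1$,
\[ F'(s+\log u)\le rG(s+\log u)\le ru^{1/\beta}G(s)\le ru^{1/\beta}F'(s). \]
Integrate over $s\in(-\infty,\log t]$, and use $F(-\infty)=\log a_0=0$.

(b) We have $p(x^\alpha)=g_\mu(z_1^\alpha,\dots,z_n^\alpha)/Z(U)$, where $z$ equals $1$ on $U$, $x$ on $D$, and $0$ elsewhere. This quantity is positive for $x\ge0$, so by continuity $h(x)=\log p(x^\alpha)$ is concave on $[0,\infty)$. Since $h(0)=0$, we get $h(u^{1/\alpha}x)\le u^{1/\alpha}h(x)$. Take $x=t^{1/\alpha}$.
\end{proof}

\begin{lemma}\label{lem:top}
Suppose that $p$ has $(K,\beta)$-growth with $K\le k$, and that $U$ is $(R,2)$-saturated with $R\ge(2K+1)/\beta$. Then $a_d\le(5Kk^{1-\beta})^k$.
\end{lemma}

\begin{proof}
Choose $t_0>0$ with $p(t_0)=2$. Growth with $u=2^\beta$ gives $p(2^\beta t_0)\le2^{2K}$, and hence
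\[ \sum_{j>R}a_jt_0^j\le2^{-\beta R}p(2^\beta t_0)\le\frac12. \]
By Lemma~\ref{lem:low}, it follows that $\frac32\le\sum_{j\le R}a_jt_0^j\le(1+t_0)^k\le e^{kt_0}$. Thus $t_0\ge2/(5k)$.

Now use growth with $u=(k/K)^\beta\ge1$. It gives $a_d(ut_0)^d\le p(ut_0)\le2^k$. Since $1/(ut_0)\le\frac52Kk^{1-\beta}$ and $d\le k$, we conclude that $a_d\le2^k(\frac52Kk^{1-\beta})^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
If $k$ is bounded by a constant, exhaustive search takes polynomial time. So we may assume that $k$ is large.

Let $\mu$ be $(r,\alpha)$-mixing under fields. Put $K=r$ and $\beta=\alpha-(r-1)/k\ge\alpha_0/2$. Run POOL-SEARCH with $R=\lceil(2K+1)/\beta\rceil=O(1)$ and $\eta=(\log2)/R$. If it succeeds, the pool is $(R,2)$-saturated. By \eqref{eq:levels} and Lemmas~\ref{lem:growth} and~\ref{lem:top},
\[ \OPT\le(500K/\eta)^k\,k^{(1-\beta)k}\mu(X). \]
As $k^{(1-\beta)k}=k^{r-1}k^{(1-\alpha)k}$, the factor is $2^{O(k)}k^{(1-\alpha)k}$.

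If $\mu$ is $\alpha$-fractionally log-concave, then by Theorem~\ref{thm:flcgap} it is $(\lceil1/\alpha\rceil,k^{-O(1)})$-mixing under restrictions. So Proposition~\ref{prop:search} applies, and the same argument works with $K=1$ and $\beta=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Again we may assume that $k$ exceeds any given constant. If $\alpha\ge\eps/2$, use Theorem~\ref{thm:large}. Otherwise, let $b>0$ be a constant with $\alpha\ge k^{-b}$, and use Theorem~\ref{thm:tradeoff} with $\ell=\lceil4b/\eps\rceil$, which gives the factor $2^{O(k)}k^{(1+\eps/4)k}$. In both cases the factor is at most $2^{O(k)}k^{(1-\alpha+3\eps/4)k}$, and this is at most $k^{(1-\alpha+\eps)k}$ for large $k$.
\end{proof}

\section{Lower Bounds via Planted Ferromagnets}

In this section we prove Theorem~\ref{thm:lower} and deduce Theorem~\ref{thm:main}(b). Let $n=kq$, and take the ground set to be $[k]\times[q]$. We identify a word $x\in[q]^k$ with the set $\{(i,x_i):i\in[k]\}$. Our densities vanish on all other sets. For such densities, the $r$-step walk chooses $r$ distinct coordinates at random and resamples them conditionally on the rest.

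\begin{definition}[Planted density]
Fix $1\le\ell<k$, $\theta\in(0,1]$ and $M\ge1$. Define
\[ \rho_1=\dots=\rho_\ell=1,\qquad\rho_{j+1}=\rho_j\Bigl(1+\frac{1-\theta}j\Bigr)\quad(j\ge\ell). \]
For $y\in[q]^k$, the density $\mu_y$ gives a word that agrees with $y$ in exactly $j$ coordinates the weight
\[ \rho_1\rho_2\cdots\rho_j\cdot M^{\max\{j-\ell,0\}}. \]
\end{definition}

Words with at most $\ell$ agreements have weight $1$, and $y$ is a heaviest word. The sequence $\rho_j$ is nondecreasing. Since $(1+1/j)^{1-\theta}\le1+(1-\theta)/j\le1+1/j$, we have $(j/\ell)^{1-\theta}\le\rho_j\le k$ for $1\le j\le k$. With $k!\ge(k/e)^k$, this gives
\begin{equation}\label{eq:planted}
\Bigl(\frac k{e\ell}\Bigr)^{(1-\theta)k}M^{k-\ell}\le\mu_y(y)\le(kM)^k.
\end{equation}
The recursion is chosen so that the numbers $\sigma_0=0$ and $\sigma_j=j/\rho_j$ satisfy
\begin{equation}\label{eq:sigma}
\sigma_{j+1}-\sigma_j\ge\theta/\rho_{j+1}\qquad(j\ge0).
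\end{equation}
Indeed, for $j<\ell$ this says $1\ge\theta$, and for $j\ge\ell$ it is an equality because $j/\rho_j=(j+1-\theta)/\rho_{j+1}$.

\begin{proposition}\label{prop:hard}
For every $1\le r\le k$, the density $\mu_y$ is $\bigl(r,(1-\frac{r-1}k)\theta M^{-\ell}\bigr)$-mixing under fields.
\end{proposition}

The main case is $r=1$ and $M=1$.

\begin{lemma}\label{lem:glauber}
If $M=1$, then $\gap_1(\lambda*\mu_y)\ge\theta/k$ for all $\lambda\in\R^n_{\ge0}$ with $\lambda*\mu_y\ne0$.
\end{lemma}

\begin{proof}
Scaling $\lambda$ on a block $\{i\}\times[q]$ does not change the walk, so assume $\sum_a\lambda_{(i,a)}=1$ for every $i$. Let $w_i=\lambda_{(i,y_i)}\in[0,1]$. The \emph{pattern} of a word $x$ is the vector $b\in\{0,1\}^k$ with $b_i=1$ exactly when $x_i=y_i$. Write $|b|=\sum_ib_i$ and $s_i(b)=1+\sum_{i'\ne i}b_{i'}$. When coordinate $i$ is resampled, it becomes $y_i$ with probability
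\[ \pi_i(b)=\frac{w_i\rho_{s_i(b)}}{1-w_i+w_i\rho_{s_i(b)}}. \]
This formula makes sense for every $b\in\{0,1\}^k$, and it is nondecreasing in $b$ for the coordinatewise order.

\emph{The coupling.} We run all copies of the walk with the same randomness. In each step, draw $i\in[k]$ and $\xi\in[0,1)$ uniformly. If $w_i<1$, also draw a symbol $a\ne y_i$ with probability proportional to $\lambda_{(i,a)}$. A copy with pattern $b$ sets coordinate $i$ to $y_i$ if $\xi<\pi_i(b)$, and to $a$ otherwise. The rule $b_i\gets\mathbf 1[\xi<\pi_i(b)]$ defines an order-preserving chain on all of $\{0,1\}^k$, with transition operator $\bar P$, and the pattern of each copy follows this chain. Let $b^-_t\le b^+_t$ be its states at time $t$ when started from all zeros and all ones. The pattern of every copy lies between them.

\emph{The potential.} Let $\psi(b)=\sum_{j=1}^{|b|}1/\rho_j$. Updating coordinate $i$ changes $\psi$ by $(\pi_i(b)-b_i)/\rho_{s_i(b)}$ in expectation, and $s_i(b)=|b|$ when $b_i=1$. Summing over $i$,
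\[ k\bigl(\bar P\psi(b)-\psi(b)\bigr)=\sum_{i=1}^k\frac{w_i}{1-w_i+w_i\rho_{s_i(b)}}-\sigma_{|b|}. \]
Whatever the field, the sum on the right is nonincreasing in $b$. Moreover, for $b\le b'$, \eqref{eq:sigma} gives $\sigma_{|b'|}-\sigma_{|b|}\ge\theta(\psi(b')-\psi(b))$. Therefore
\[ \bar P\psi(b')-\bar P\psi(b)\le(1-\theta/k)\bigl(\psi(b')-\psi(b)\bigr)\qquad(b\le b'). \]
Initially $\psi(b_0^+)-\psi(b_0^-)\le k$, and $\psi(b_t^+)-\psi(b_t^-)\ge1/k$ whenever $b_t^+\ne b_t^-$. By Markov's inequality, $\Prob[b_t^+\ne b_t^-]\le k^2(1-\theta/k)^t$.

\emph{The gap.} Suppose that $b_t^+=b_t^-$ and that every coordinate has been updated by time $t$. Then all copies have the same pattern. They also have the same word, because at the last update of coordinate $i$ each copy received either $y_i$ or the common symbol $a$. So two copies differ at time $t$ with probability at most $k^2(1-\theta/k)^t+k(1-1/k)^t\le2k^2(1-\theta/k)^t$.

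Let $\phi$ be a nonconstant eigenfunction of the walk with eigenvalue $\kappa\ge0$, and start two copies at words $x,x'$ with $\phi(x)\ne\phi(x')$. Then
\[ \kappa^t\,|\phi(x)-\phi(x')|\le4k^2\|\phi\|_\infty(1-\theta/k)^t \]
for all $t$. Hence $\kappa\le1-\theta/k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We first allow $M>1$, using the perturbation argument of Holley and Stroock \cite{HS87}. Write $M^{\max\{j-\ell,0\}}=M^j\cdot M^{-\min\{j,\ell\}}$. The factor $M^j$ is an external field, so it is covered by Lemma~\ref{lem:glauber}. The other factor lies in $[M^{-\ell},1]$. It multiplies the numerator of \eqref{eq:variational} by at least $M^{-\ell}$, and it does not increase the denominator. So every nonzero $\nu=\lambda*\mu_y$ satisfies
\[ \gap_1(\nu)\ge\gamma:=\theta M^{-\ell}/k. \]

Next we pass to $r$ steps. For $I\subseteq[k]$, let $\Pi_I$ be the conditional expectation under $\nu$ given the coordinates outside $I$. It is an orthogonal projection in $L^2(\nu)$, and the $r$-step walk has transition operator $P_r=\E_I\Pi_I$, with $I$ uniform in $\binom{[k]}r$. If $\phi$ has mean zero, then so does $\Pi_{\{i\}}\phi$, and
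\[ \E_i\|\Pi_{\{i\}}\phi\|^2=\langle\phi,P_1\phi\rangle\le(1-\gamma)\|\phi\|^2. \]
Draw $i_1,\dots,i_r\in[k]$ independently and uniformly, and let $I$ be a uniformly random size $r$ set containing them. By symmetry, $I$ is uniform in $\binom{[k]}r$. By the tower property, $\Pi_I=\Pi_I\Pi_{\{i_r\}}\cdots\Pi_{\{i_1\}}$. Hence
\[ \langle\phi,P_r\phi\rangle=\E\|\Pi_I\phi\|^2\le\E\|\Pi_{\{i_r\}}\cdots\Pi_{\{i_1\}}\phi\|^2\le(1-\gamma)^r\|\phi\|^2. \]
Since $\gamma\le1/k$, we obtain $\gap_r(\nu)\ge1-(1-\gamma)^r\ge r\gamma-\binom r2\gamma^2\ge r\gamma\bigl(1-\frac{r-1}k\bigr)$.
\end{proof}

It remains to show that $y$ is hard to find.

\begin{lemma}\label{lem:hidden}
Let $S_0$ be the word $(1,\dots,1)$ and fix $B\ge k\log(kM)$. Suppose that a randomized algorithm, given $S_0$ and $B$, makes at most $Q\le\frac12(n/k^2)^{\ell+1}-1$ queries and is a $\Gamma$-approximation on every $\mu_y$. Then $\Gamma\ge(\frac k{e\ell})^{(1-\theta)k}M^{k-\ell}$.
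\end{lemma}

\begin{proof}
Every word has weight at least $1$, so by \eqref{eq:planted} the pair $(S_0,B)$ is a valid input for every $y$. Fix the randomness of the algorithm, and run it for at most $Q$ queries against the density that equals $1$ on all words. Its queries and its output, if any, form a list of at most $Q+1$ sets.

Now draw $y$ uniformly. A fixed word agrees with $y$ in more than $\ell$ coordinates with probability at most $\binom k{\ell+1}q^{-\ell-1}\le(k^2/n)^{\ell+1}$. So with probability at least $1/2$, no word on the list does. In that case the run against $\mu_y$ is identical, and its output has weight at most $1$. Averaging over the randomness of the algorithm, we find a $y$ for which the output has weight at most $1$ with probability at least $1/2$. As the algorithm succeeds with probability at least $2/3$, we must have $\Gamma\ge\mu_y(y)$. Now apply \eqref{eq:planted}.
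\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we choose $\theta$ and $M\le1/\alpha$ so that every $\mu_y$ belongs to the class in question, and then apply Lemma~\ref{lem:hidden}.

(a) If $\alpha+r/k>1$, the claimed bound is at most $1$ and there is nothing to prove. Otherwise take $\theta=\alpha+r/k$ and $M=1$. Then $(1-\frac{r-1}k)\theta\ge\alpha$, so $\mu_y$ is $(r,\alpha)$-mixing under fields by Proposition~\ref{prop:hard}. Also $(1-\theta)k=(1-\alpha)k-r$.

(b) Take $\theta=1/\log k\le1$ and $M=(2\alpha\log k)^{-1/\ell}\ge1$. As $k\ge2r$, we have $(1-\frac{r-1}k)\theta M^{-\ell}\ge\alpha$, so Proposition~\ref{prop:hard} applies again. The bound follows because $(\frac k{e\ell})^{\theta k}\le k^{k/\log k}=e^k$.

(c) Take $\theta=\alpha$ and $M=1$. By Lemmas~\ref{lem:glauber} and~\ref{lem:universality}, $\mu_y$ is $\alpha$-fractionally log-concave.
\end{proof}

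\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $n=k^3$ and $B=k\log(k/\alpha)=O(k\log k)$. On such inputs, an algorithm with $\poly(n,B)$ queries makes at most $k^\ell$ of them, for some constant $\ell$. For large $k$ this is at most $\frac12(n/k^2)^{\ell+1}-1$. By Theorem~\ref{thm:lower}(a), its approximation factor is at least $k^{(1-\alpha)k}k^{-r}(e\ell)^{-k}$, which exceeds $k^{(1-\alpha-\eps)k}$ for large $k$.
\end{proof}

\end{document}
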